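\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{maintheorem}{Main theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Var}{\mathrm{Var}}

\title{Uniqueness of equilibrium states from Gaussian concentration:\\ a proof without entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a finite set, let $d\geq 1$, and take a shift-invariant absolutely summable potential on $S^{\Zd}$. Chazottes, Moles, Redig and Ugalde showed that if one of its equilibrium states (shift-invariant Gibbs measures) obeys a Gaussian concentration bound, then there is no other. We derive this theorem directly from the DLR equations and Jensen's inequality. The proof needs no relative entropy, variational principle, large deviations or ergodic theory.
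\end{abstract}

\tableofcontents

\section{Introduction and main result}

A concentration inequality bounds the fluctuations of an observable in terms of its sensitivity to each of the underlying random variables; see \cite{BLM} for an introduction. Here the variables are spins indexed by $\Zd$, $d\geq1$, with values in a finite set $S$. A probability measure $\mu$ on $\Omega=S^{\Zd}$ obeys a Gaussian concentration bound when
\[
\E_\mu\big(\e^{F}\big)\leq \exp\Big(\E_\mu(F)+D\sum_{x\in\Zd}\delta_x(F)^2\Big)
\]
for all local functions $F$ and a single constant $D$, where $\delta_x(F)$ is the most that the spin at $x$ can change $F$. K\"ulske \cite{Kul} obtained this bound for Gibbs measures in the Dobrushin regime. It fails for the pure phases of the Ising model at very low temperature, where a stretched-exponential bound takes its place \cite{CCKR}. Chazottes, Moles, Redig and Ugalde showed that such a failure always accompanies the coexistence of equilibrium states, by which we mean shift-invariant Gibbs measures.

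\begin{maintheorem}[\cite{CMRU}]
Let $S$ be finite, $d\geq 1$, and let $\Phi$ be a shift-invariant absolutely summable potential on $S^{\Zd}$. If an equilibrium state $\mu$ for $\Phi$ obeys a Gaussian concentration bound, then $\Phi$ has no equilibrium state other than $\mu$.
\end{maintheorem}

In \cite{CMRU} the measure $\mu$ is taken to be ergodic, a property which is shown there to follow from the bound. We shall have no use for it.

Two proofs are given in \cite{CMRU}. One follows Marton and Shields \cite{MS} through the blowing-up property, and the other rests on the large deviation principle for Gibbs measures. The shortest earlier proof that we know, and the closest to ours, is due to Chazottes and Redig \cite{CR}; see also \cite[Section 6]{CCR}. In the spirit of Bobkov and G\"otze \cite{BG}, they insert an ergodic sum into the variational formula for relative entropy, bound its oscillations by Young's convolution inequality, and optimize over a parameter. This shows that every shift-invariant $\nu\neq\mu$ has positive lower relative entropy density with respect to $\mu$. All three proofs then quote the variational principle, by which this density vanishes for two equilibrium states.

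Our observation is that the passage through entropy can be cut out altogether. The formula for the Gibbs weights shows at once that any two Gibbs measures $\mu,\nu$ for $\Phi$ satisfy
\begin{equation}\label{intro-dom}
\nu\leq \e^{o(|\Lambda|)}\mu\quad\text{on events in a large cube }\Lambda.
\end{equation}
Unlike an entropy bound, this inequality can simply be integrated against $\e^F$. Let $F$ be the sum of $N$ copies of a local function $f$, placed in disjoint blocks that tile $\Lambda$. Jensen's inequality, \eqref{intro-dom} and the concentration bound give, in this order,
\[
\e^{N\E_\nu(f)}\leq \E_\nu\big(\e^F\big)\leq \e^{o(N)}\,\E_\mu\big(\e^F\big)\leq \e^{o(N)+N\E_\mu(f)+ND\sum_x\delta_x(f)^2}.
\]
So the linear functional $\E_\nu(f)-\E_\mu(f)$ is bounded by a quadratic one, and must vanish. This is the entire argument. Neither the variational formula nor the variational principle is needed. Since the blocks are disjoint, no convolution estimate is needed either.

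The ingredients have the following origins. From \cite{CR} we take the idea of testing the exponential moment bound on a sum of translates and playing the linear term against the quadratic one. The conflict between exponential and subexponential costs already drives the second proof in \cite{CMRU}. The comparison \eqref{intro-dom} is classical. The boundary estimate behind it also underlies the variational principle \cite[Chapter 15]{Geo}, so the earlier proofs depend on it as well, and its version with bounded exponent is the basis of the uniqueness results of \cite{BLP}. Jensen's inequality also serves in place of an entropy estimate in Tasaki's recent work on ground states of quantum spin chains \cite[Section 5.4]{Tas}. Our contribution is the shortcut. Its price is that we do not recover the lower bounds on relative entropy of \cite{CMRU,CR}, which also apply to non-Gibbsian measures.

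Sections \ref{sec:setting} and \ref{sec:gibbs} contain only definitions, and the full proof is in Section \ref{sec:proof}. Section \ref{sec:more} records two by-products for the same class of potentials. The equilibrium state is unique as soon as some Gibbs measure, shift-invariant or not, obeys a Gaussian concentration bound; and an equilibrium state obeying such a bound has a trivial tail.

\section{Setting}\label{sec:setting}

Throughout, $S$ is finite and $\Omega=S^{\Zd}$ carries the product $\sigma$-algebra. The notation $\Lambda\Subset\Zd$ means that $\Lambda$ is finite and nonempty, and $\B_\Lambda$ is the $\sigma$-algebra generated by the spins in $\Lambda$. A pattern $p\in S^\Lambda$, with $\Lambda\Subset\Zd$, defines the cylinder $[p]=\{\omega:\omega_\Lambda=p\}$. Shifts act by $(\theta_x\omega)_y=\omega_{y-x}$. We work with the cubes
\[
\Lambda_n=\{0,1,\ldots,n-1\}^d,\qquad n\geq 1.
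\]

A function $F:\Omega\to\R$ is local if it is $\B_\Lambda$-measurable for some $\Lambda\Subset\Zd$. For such a function we put
\[
\delta_x(F)=\max\big\{|F(\omega)-F(\omega')|:\omega_y=\omega'_y\text{ for all }y\neq x\big\},
\qquad
\|\delta(F)\|_2^2=\sum_{x\in\Zd}\delta_x(F)^2.
\]

\begin{definition}[Gaussian concentration bound]
Let $D>0$. A probability measure $\mu$ on $\Omega$ satisfies $\mathrm{GCB}(D)$ if every local function $F$ obeys
\begin{equation}\label{gcb}
\E_\mu\big(\e^F\big)\leq\exp\big(\E_\mu(F)+D\|\delta(F)\|_2^2\big).
\end{equation}
\end{definition}

\section{Gibbs measures and equilibrium states}\label{sec:gibbs}

A potential $\Phi$ assigns to each $A\Subset\Zd$ a $\B_A$-measurable function $\Phi_A:\Omega\to\R$. We write $\Phi\in\mathcal{B}_\Theta$ when it is shift-invariant and absolutely summable, that is,
\[
\Phi_{x+A}\circ\theta_x=\Phi_A\quad\text{for all }x,A,
\qquad\text{and}\qquad
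\sum_{A\ni 0}\|\Phi_A\|_\infty<\infty .
\]
This is the class considered in \cite{CMRU}. For $\Lambda\Subset\Zd$, a pattern $p\in S^\Lambda$ and a boundary condition $\eta\in\Omega$, set
\[
\mathcal{H}_\Lambda(p|\eta)=\sum_{A\cap\Lambda\neq\emptyset}\Phi_A(p\,\eta_{\Lambda^c}),
\qquad
\gamma_\Lambda(p|\eta)=\frac{\e^{-\mathcal{H}_\Lambda(p|\eta)}}{\sum_{q\in S^\Lambda}\e^{-\mathcal{H}_\Lambda(q|\eta)}},
\]
where $p\,\eta_{\Lambda^c}$ equals $p$ in $\Lambda$ and $\eta$ outside.

\begin{definition}[Equilibrium states]
A probability measure $\mu$ is a Gibbs measure for $\Phi$ if it solves the DLR equations: $\mu([p]\,|\,\B_{\Lambda^c})=\gamma_\Lambda(p|\cdot)$ almost surely, for all $\Lambda\Subset\Zd$ and $p\in S^\Lambda$. It is an equilibrium state if it is also shift-invariant.
\end{definition}

In particular, every Gibbs measure satisfies
\begin{equation}\label{dlr}
\mu([p])=\int\gamma_\Lambda(p|\eta)\dd\mu(\eta),\qquad p\in S^\Lambda.
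\end{equation}

\begin{remark}
Equilibrium states can also be defined as the shift-invariant measures with zero relative entropy density with respect to a shift-invariant Gibbs measure. For $\Phi\in\mathcal{B}_\Theta$ the two definitions give the same set \cite[Chapter 15]{Geo}, and they are identified in the statement of the theorem in \cite{CMRU}. This equivalence only reconciles the terminology and plays no part below.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

\subsection{An abstract result}

Given probability measures $\mu,\nu$ on $\Omega$, say that $\nu$ is \emph{subexponentially dominated} by $\mu$ if there are numbers $c_n=o(n^d)$ such that
\begin{equation}\label{dom}
\nu([p])\leq\e^{c_n}\mu([p])\qquad\text{for all }n\geq1\text{ and }p\in S^{\Lambda_n}.
\end{equation}

\begin{theorem}\label{thm:abstract}
Let $\mu$ and $\nu$ be shift-invariant probability measures on $\Omega$. If $\mu$ satisfies $\mathrm{GCB}(D)$ and $\nu$ is subexponentially dominated by $\mu$, then $\nu=\mu$.
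\end{theorem}

\begin{proof}
Let $f$ be $\B_{\Lambda_k}$-measurable and let $m\geq1$. The cube $\Lambda_{km}$ is the disjoint union of the $N=m^d$ blocks $kx+\Lambda_k$, $x\in\Lambda_m$. Put one copy $f_x=f\circ\theta_{-kx}$ of $f$ in each block, and let
\begin{equation}\label{defF}
F=\sum_{x\in\Lambda_m}f_x .
\end{equation}
No spin affects two of the terms, so $\|\delta(F)\|_2^2=N\|\delta(f)\|_2^2$. By shift invariance, $\E_\nu(F)=N\E_\nu(f)$ and $\E_\mu(F)=N\E_\mu(f)$. Hence Jensen's inequality, \eqref{dom} and \eqref{gcb} give
\[
\e^{N\E_\nu(f)}\leq\E_\nu\big(\e^F\big)\leq\e^{c_{km}}\,\E_\mu\big(\e^F\big)
\leq\e^{c_{km}+N\E_\mu(f)+ND\|\delta(f)\|_2^2}.
\]
Take logarithms, divide by $N$ and let $m\to\infty$. Since $c_{km}/m^d\to0$, we get
\[
\E_\nu(f)-\E_\mu(f)\leq D\|\delta(f)\|_2^2 .
\]
Apply this to $\pm tf$, divide by $t>0$ and let $t\to0$ to obtain $\E_\nu(f)=\E_\mu(f)$. Every local function is a shift of such an $f$, for some $k$, so $\nu=\mu$.
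\end{proof}

\subsection{The DLR equations imply subexponential domination}

The next fact is standard. We prove it so that nothing has to be quoted.

\begin{proposition}\label{prop:dom}
If $\mu$ and $\nu$ are Gibbs measures for $\Phi\in\mathcal{B}_\Theta$, then $\nu$ is subexponentially dominated by $\mu$.
\end{proposition}

\begin{proof}
Let $b_n$ be the sum of $\|\Phi_A\|_\infty$ over the sets $A$ that meet both $\Lambda_n$ and its complement. Only these terms of $\mathcal{H}_{\Lambda_n}(p|\eta)$ depend on $\eta$. A change of boundary condition therefore alters the numerator and the denominator of $\gamma_{\Lambda_n}(p|\eta)$ by a factor of at most $\e^{2b_n}$ each, so that
\begin{equation}\label{compare}
\gamma_{\Lambda_n}(p|\eta)\leq\e^{4b_n}\,\gamma_{\Lambda_n}(p|\zeta)\qquad\text{for all }p\in S^{\Lambda_n}\text{ and }\eta,\zeta\in\Omega.
\end{equation}
Integrating against $\mathrm{d}\nu(\eta)\dd\mu(\zeta)$ and using \eqref{dlr} gives \eqref{dom} with $c_n=4b_n$. Each set counted in $b_n$ can be written as $x+A$ with $x\in\Lambda_n$ and $A\ni0$, whence
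\[
\frac{b_n}{n^d}\leq\sum_{A\ni0}\|\Phi_A\|_\infty\,\frac{|\{x\in\Lambda_n:x+A\not\subset\Lambda_n\}|}{n^d}.
\]
The last fraction is at most $1$, and tends to $0$ for each fixed $A$. By dominated convergence, $b_n=o(n^d)$.
\end{proof}

The main theorem follows: any equilibrium state $\nu$ for $\Phi$ is subexponentially dominated by $\mu$ by Proposition \ref{prop:dom}, and so equals $\mu$ by Theorem \ref{thm:abstract}. \qed

\section{Two by-products of the proof}\label{sec:more}

The same three inequalities apply to each boundary condition separately. Let $\mu$ be any Gibbs measure for $\Phi\in\mathcal{B}_\Theta$ that satisfies $\mathrm{GCB}(D)$. Integrating \eqref{compare} over $\zeta$ alone gives $\gamma_{\Lambda_n}(p|\eta)\leq\e^{4b_n}\mu([p])$. For a $\B_{\Lambda_n}$-measurable function $F$, write $\gamma_{\Lambda_n}(F|\eta)$ for its mean under $\gamma_{\Lambda_n}(\cdot|\eta)$. Jensen's inequality and \eqref{gcb} yield, as before,
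\begin{equation}\label{uniform}
\gamma_{\Lambda_n}(F|\eta)-\E_\mu(F)\leq4b_n+D\|\delta(F)\|_2^2\qquad\text{for every }\eta\in\Omega.
\end{equation}

It is noted in \cite[Section 3]{CMRU} that the Dobrushin interface states of the Ising model obey no Gaussian concentration bound. This is an instance of a general fact.

\begin{proposition}
Let $\Phi\in\mathcal{B}_\Theta$. If some Gibbs measure $\mu$ for $\Phi$, not necessarily shift-invariant, satisfies $\mathrm{GCB}(D)$, then any two equilibrium states $\nu,\nu'$ for $\Phi$ coincide.
\end{proposition}

\begin{proof}
Take $F$ as in \eqref{defF} and $n=km$. Integrate \eqref{uniform} for $F$ against $\nu$, and for $-F$ against $\nu'$. When we add the results, $\E_\mu(F)$ cancels. Dividing by $m^d$ and letting $m\to\infty$ leaves $\E_\nu(f)-\E_{\nu'}(f)\leq2D\|\delta(f)\|_2^2$. Scaling $f$ as in Theorem \ref{thm:abstract} gives $\nu=\nu'$.
\end{proof}

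The authors of \cite[Section 2]{CMRU} expect Gaussian concentration to imply tail triviality, and even uniqueness among all Gibbs measures. We do not settle the second point, but \eqref{uniform} gives the first for equilibrium states. Under an additional decay condition on $\Phi$, it can also be deduced from the Bernoulli property obtained in \cite{CGT}, together with \cite{HS}.

\begin{proposition}
Let $\Phi\in\mathcal{B}_\Theta$. An equilibrium state $\mu$ for $\Phi$ that satisfies $\mathrm{GCB}(D)$ is trivial on the tail $\sigma$-algebra $\T=\bigcap_{\Lambda\Subset\Zd}\B_{\Lambda^c}$.
\end{proposition}

\begin{proof}
Let $f$ be $\B_{\Lambda_k}$-measurable, scaled so that $D\|\delta(f)\|_2^2\leq\frac12$. With $f_x$ as in \eqref{defF} and $n=km$, put $u_x(\eta)=\gamma_{\Lambda_n}(f_x|\eta)-\E_\mu(f_x)$. Fix $\eta$, and apply \eqref{uniform} to the function $\omega\mapsto\sum_{x\in\Lambda_m}u_x(\eta)f_x(\omega)$. This gives
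\[
\sum_{x\in\Lambda_m}u_x(\eta)^2\leq4b_n+\frac12\sum_{x\in\Lambda_m}u_x(\eta)^2,
\]
so $\sum_x u_x^2\leq8b_n$ everywhere. By the DLR equations, $u_x=\E_\mu(f_x|\B_{\Lambda_n^c})-\E_\mu(f_x)$ almost surely. Since $\T\subset\B_{\Lambda_n^c}$, and since shifts preserve both $\mu$ and $\T$,
\[
\E_\mu(u_x^2)\geq\Var_\mu\big(\E_\mu(f_x|\T)\big)=\Var_\mu\big(\E_\mu(f|\T)\big).
\]
Summing over $x$ shows that the last variance is at most $8b_{km}/m^d$, which tends to $0$. Thus $\E_\mu(f|\T)$ is almost surely constant. By scaling and shifting, this holds for every local $f$. A tail event is therefore independent of all cylinders, hence of itself.
\end{proof}

\end{document}
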